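# Hypergraph Minimum $k$-Cut for Fixed $k$ in $\mathcal{NC}$ and Nearly Logarithmic Space

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that, for every fixed $k$, a minimum $k$-cut of a hypergraph can be found deterministically in $O(\log N\log\log n)$ space, where $n$ is the number of vertices and $N$ is the length of the input. Edges may have any size, and their weights are positive integers written in binary. The algorithm also runs in $O(\log N\log\log n)$ time on an EREW PRAM with polynomially many processors, so the problem is in $\mathcal{NC}$. The known deterministic polynomial time algorithms for general fixed $k$ rely on minimum $s$-$t$ cuts, which are $\mathcal P$-complete. Ours uses contraction. It reduces $r$ vertices to $O(\sqrt r)$ in a single logarithmic-space round, even when almost all the weight of the hypergraph lies in the cut.

The algorithm lists the edge sets of all cuts that weigh no more than the minimum $k$-cut, and so also solves min-max $k$-partitioning. When edges have polylogarithmic size, both bounds improve to $O(\log N)$. For unrestricted edges, we show that the minimum cut problem can simulate $\Theta(\log\log N)$ nested levels of decision trees, which is an obstacle to removing the extra factor.

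## 1 Introduction

### 1.1 The Problem

A hypergraph $H=(V,E,w)$ has $n$ vertices and $m\ge1$ edges. Each edge $e$ is a set of at least two vertices with a positive integer weight $w_e$, written in binary. Parallel edges are allowed. The *rank* $\rho$ is the size of the largest edge, and $N\ge n+m$ is the length of the input.

For $X\subseteq V$, let $\delta(X)$ be the set of edges that meet both $X$ and its complement. If both are nonempty, we call $\delta(X)$ a *cut-set*. A *$k$-cut* is a partition of $V$ into $k$ nonempty parts, and its *$k$-cut-set* consists of the edges that meet more than one part. We write $\lambda_k$ for the least weight of a $k$-cut-set. The case $k=2$ is the minimum cut problem.

Throughout, $k\ge2$ is a constant and $n\ge k$. Hidden constants, including those in exponents, may depend on $k$. Space is counted in bits of work tape, with read-only input and write-only output. Logarithms are to base 2.

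### 1.2 Applications

A hyperedge models a resource that several parties share and that is paid for only once. In circuit partitioning it is a net joining many components [Law73]. In reliability theory it is a channel whose failure affects all of its users. Such edges can be very large, and no assumption on the rank is natural.

The problem also tests the reach of contraction. Karger and Stein [KS96] showed that global minimum cuts in graphs can be found quickly in parallel, although weighted $s$-$t$ cuts are $\mathcal P$-complete. They considered how little time and space contraction needs, and asked how far its randomness can be removed. We take up these questions for hypergraphs, where the principle behind their algorithm fails: a random edge may be almost certain to lie in the minimum cut.

### 1.3 History

Figure 1 compares earlier deterministic results with ours.

| weighted problem, fixed $k$ | previous | this paper (space, and EREW time) |
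|---|---|---|
| graph $k$-cut | $\mathcal{NC}$ [KM97] | $O(\log N)$ |
| hypergraph minimum cut | $\mathcal P$ [Law73, KW96, Que98] | $O(\log N\log\log n)$ |
| hypergraph $k$-cut | $\mathcal P$ [CC22] | $O(\log N\log\log n)$ |
| hypergraph min-max $k$-partition | $\mathcal P$ [CC21] | $O(\log N\log\log n)$ |

Figure 1: Deterministic Bounds

#### 1.3.1 Flow based approaches

Lawler [Law73] reduced hypergraph minimum cut to maximum flow. Chandrasekaran and Chekuri [CC22] gave the first deterministic polynomial time algorithm for every fixed $k$, using minimum cuts between small sets of terminals. Beideman, Chandrasekaran and Wang [BCW22] showed that such terminal cuts yield all cut-sets of weight at most $\lambda_k$. For polynomially bounded weights, flows can be parallelized through matching [KUW86]. For binary weights they are $\mathcal P$-complete [GSS82].

#### 1.3.2 Cuts without flows

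The vertex ordering algorithms of [KW96, Que98] solve the case $k=2$ by a long sequence of greedy choices. Ghaffari, Karger and Panigrahi [GKP17] adapted random contraction to hypergraphs by treating large edges separately. Chandrasekaran, Xu and Yu [CXY21] obtained a randomized polynomial time algorithm for fixed $k$, which Fox, Panigrahi and Zhang [FPZ19] made faster. These contraction algorithms keep reexamining the sizes of edges as the hypergraph shrinks.

#### 1.3.3 Parallel and small-space algorithms

For graphs, Karger and Stein gave an $\mathcal{RNC}$ algorithm and an implementation in $O(n)$ words of space. Karger and Motwani [KM97] gave an $\mathcal{NC}$ algorithm. Their proof takes a union bound over the polynomially many approximately minimum cuts. A hypergraph can have exponentially many approximately minimum cut-sets [KK15], so that argument does not carry over. To our knowledge, no $\mathcal{NC}$ algorithm has been published for weighted hypergraphs of unbounded rank, even for $k=2$.

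### 1.4 Our Contribution

Our *Guarded Contraction Algorithm* is deterministic. It finds all minimum $k$-cut-sets, and all cut-sets of weight at most $\lambda_k$, in $O(\log N\,(1+\log\log\rho))$ space. The same expression bounds its time on an EREW PRAM with $N^{O(1)}$ processors. Even computing an OR takes logarithmic time in that model [CDR86], so the time is optimal up to the doubly logarithmic factor.

The algorithm has three ingredients.

1. Almost all the weight of the desired cut meets any $k-1$ disjoint vertex sets that are loosely attached to their own sides. Such sets act as *guards*: we protect the cut by setting aside the edges that touch them. We find guards good enough to pass from $r$ vertices to $O(\sqrt r)$ with three contraction steps.
2. Each step uses an edge sample drawn with $O(\log N)$ random bits. We prove that this sample connects highly connected hypergraphs of any rank. The proof is linear-algebraic and counts no cuts.
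3. The conditions that the samples must satisfy can be fixed before the algorithm runs. All rounds can therefore share most of their seed, leaving polynomially many possibilities to try.

### 1.5 Related Work

The sampler combines pairwise independence with an expander walk, as in [KM97]. Comparing the probability of avoiding the cut with the probability of avoiding it and failing is also their idea. Our analysis replaces their union bound with a matrix argument related to the expander Chernoff bound of [GLSS18].

Doron, Murtagh, Vadhan and Zuckerman [DMVZ20] analyzed bounded-independence sampling of graphs spectrally. Putterman, Vadhan and Zaripov [PVZ26] applied such an analysis to edge connectivity by reweighting the graph to have small leverage scores. Section 3.2 plays that role for hypergraphs, using a change of basis of the kind introduced in [Bar98, For02]. The partition in Lemma 3.1 was used in coding theory by Chen and Zhang [CZ25].

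Our blocks are a variant of the strong components of [BK96], and Lemma 2.2 parallels the trimmed certificates of Chekuri and Xu [CX18]. Reusing a seed by making its requirements independent of it is an idea of Saks and Zhou [SZ99]. Recent sequential work extends contraction to polymatroids [CCZ26] and derandomizes it for matroids [CXZ26].

### 1.6 Presentation Overview

Section 2 introduces guards, and Section 3 analyzes the sampler. Section 4 gives the algorithm and proves it correct. Section 5 bounds its resources, and Section 6 derives the results on multiway cuts. Section 7 discusses the doubly logarithmic factor.

## 2 The Structure of a Small Cut

### 2.1 Blocks

**Definition 2.1** *Let $\tau>0$. A vertex set $X$ is* $\tau$-connected *in an edge set $E'$ if, whenever $X$ is split into two nonempty sets, the edges of $E'$ that meet both weigh at least $\tau$.*

The edges counted here may also contain vertices outside $X$. Singletons are $\tau$-connected. So is the union of two intersecting $\tau$-connected sets, since any split of the union splits one of them. The maximal $\tau$-connected sets therefore partition the vertices. We call them *$\tau$-blocks*. The partition becomes coarser as $\tau$ decreases, and for $\tau\le1$ it consists of the connected components.

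**Lemma 2.2** *If a hypergraph has $q$ $\tau$-blocks $X_1,\dots,X_q$, then $\sum_i w(\delta(X_i))\le2\tau(q-1)$.*

**Proof:** For a union $W$ of $j$ blocks, let $c_e(W)$ be the number of these blocks that $e$ meets. We show by induction on $j$ that
$$\sum_e w_e\max\{c_e(W)-1,0\}\le\tau(j-1).$$
This is clear for $j=1$. If $j\ge2$, then $W$ is not $\tau$-connected, so it splits into $W_1,W_2$ such that the edges meeting both weigh less than $\tau$. This split divides no block. The sum for $W$ is the sum for $W_1$, plus that for $W_2$, plus the weight of those edges. The claim follows.

Now take $W=V$. An edge that meets $c\ge2$ blocks lies in $c\le2(c-1)$ of the sets $\delta(X_i)$. □

### 2.2 Guards

Put $h=k-1$. For the analysis, fix a cut $(A,B)$ whose cut-set $F=\delta(A)$ has weight at most $\lambda_k$. We call $A$ and $B$ the *sides*, and let $G=E\setminus F$. Write $E[X]$ for the edges contained in $X$, so that $G=E[A]\cup E[B]$.

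From now on, blocks are taken in $(V,G)$ unless we say otherwise. Let $P(\tau)$ be the partition into $\tau$-blocks. The *degree* of a set $X$ is $d(X)=w(\delta(X)\cap G)$.

A $\tau$-block is *light* if its degree is at most $4\tau$. By Lemma 2.2 applied to a side, more than half of the $\tau$-blocks in each side are light.

A light block $X$ may owe its connectivity to edges that leave it. By Lemma 2.2 applied to $(X,E[X])$, there is a set $Y\subseteq X$ that is $\tau$-connected in $E[X]$ and has $w(\delta(Y)\cap E[X])\le2\tau$. We fix such a set and call it the *core* of $X$. It satisfies
$$d(Y)\le2\tau+d(X)\le6\tau .$$

**Lemma 2.3** *Let $X_1,\dots,X_h$ be disjoint nonempty subsets of one side. The edges of $F$ that miss all of them weigh at most $\sum_i d(X_i)$.*

**Proof:** The sets $X_i$ and the complement of their union form a $k$-cut. Its weight is at least $\lambda_k\ge w(F)$. Each of its edges is either an edge of $F$ meeting some $X_i$, or an edge of $G$ in some $\delta(X_i)$. □

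**Corollary 2.4** *Let $s\ge1$ be an integer, and take $2hs$ light $\tau$-blocks in one side. The edges of $F$ that meet at most $s$ of them weigh at most $8h\tau$.*

**Proof:** Arrange the blocks in $2s$ groups of size $h$. Each edge in question misses at least $s$ groups. Summing Lemma 2.3 over the groups shows that $s$ times their weight is at most $2s\cdot4h\tau$. □

### 2.3 Recognizing the Cut

We represent a contracted hypergraph by a partition $Q$ of $V$. *Contracting* an edge merges all the parts it meets. We say that $Q$

- is *safe* if each of its parts lies within a connected component of $(V,G)$;
- *covers* $X$ if $X$ lies within one of its parts;
- *exposes* $F$ if $F=\delta(U)$ for a nonempty $U\ne V$ that is a union of at most $2h$ of its parts.

**Lemma 2.5** *Suppose $Q$ is safe and covers every $\tau$-block in one side. If that side has fewer than $2h$ $\tau$-blocks, or if $\tau\le1$, then $Q$ exposes $F$.*

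**Proof:** If the side has fewer than $2h$ blocks, it is the union of the parts containing them. Otherwise $\tau\le1$, so its blocks are components of $(V,G)$, and hence parts of $Q$. Let $U$ be the union of $h$ of them. They have degree zero, so by Lemma 2.3 every edge of $F$ meets $U$. Each such edge also meets the other side, and no edge of $G$ leaves $U$. Thus $\delta(U)=F$. □

## 3 Sampling with Few Random Bits

### 3.1 The Sampler

Fix constants $\beta\ge1536h$ and $\alpha\ge20h\beta$, both powers of two, and put $\mu=1/(256\alpha)$. Let $M$ be the least prime with $M\ge1024m$, and let $\Omega=\mathbb Z_M^2$. Identify the edges with $1,\dots,m$.

For a *rate* $\gamma>0$, put $p_e=\min\{1,\lceil M\gamma w_e\rceil/M\}$. A point $x=(x',x'')\in\Omega$ selects the set
$$S_\gamma(x)=\{e:\ (x'+x''e)\bmod M<Mp_e\}.$$
For uniform $x$, the events $e\in S_\gamma(x)$ are pairwise independent and have probabilities $p_e$.

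The Margulis–Gabber–Galil graph on $\mathbb Z_M^2$ is undirected and 8-regular, and its neighbors are given by fixed affine maps. All its nontrivial eigenvalues have absolute value at most $5\sqrt2$ ([GG81]; see [HLW06, Theorem 8.2]). A constant power of it is therefore a constant-degree graph whose transition matrix $\Gamma$ satisfies
$$\|\Gamma-J\|\le\mu,$$
where $J$ is the orthogonal projection onto constant vectors. All walks below are in this graph, and random walks start at a uniform point. The *sample* of a walk $x_1,\dots,x_t$ is $\bigcup_j S_\gamma(x_j)$.

### 3.2 From Connectivity to Operators

Let $K$ be a hypergraph on $\{1,\dots,q\}$ whose whole vertex set is $\tau$-connected. Here we allow edges with fewer than two vertices. Let $\chi_v\in\mathbb R^q$ be the unit vector of $v$, and put
$$Z=\operatorname{span}\{\chi_u-\chi_v\},\qquad Z_e=\operatorname{span}\{\chi_u-\chi_v: u,v\in e\}.$$
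A set of edges connects $K$ exactly when its spaces $Z_e$ span $Z$.

**Lemma 3.1** *If $W$ is a subspace of $Z$ of codimension $b\ge1$, then $\sum_e w_e\dim((Z_e+W)/W)\ge\tau b/2$.*

**Proof:** Place vertex $v$ at the point $\chi_v-\chi_1+W$ of $Z/W$. Choose $b+1$ affinely independent points among these. For $0\le j\le b$, let $\Phi_j$ be the affine hull of the first $j+1$ of them. Classify each vertex by the first $\Phi_j$ that contains its point.

There are $b+1$ nonempty classes, and points from distinct classes are affinely independent. Hence an edge meeting $c\ge2$ classes has $\dim((Z_e+W)/W)\ge c-1\ge c/2$. Each class is left by edges of weight at least $\tau$, so the sum is at least $\tau(b+1)/2$. □

**Lemma 3.2** *Let $Y_e$ be subspaces of $\mathbb R^b$ with $\sum_e w_e\dim Y_e\ge\theta b>0$. There are a nonzero subspace $W$, an inner product on $W$, and self-adjoint operators $L_e$ on $W$ such that*
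$$0\preceq L_e\preceq I,\qquad \operatorname{range}L_e\subseteq Y_e,\qquad \sum_e w_eL_e=\theta I .$$

**Proof:** Let the columns of $B_e$ be a basis of $Y_e$. For a positive definite matrix $L$, define
$$\Psi_e(L)=B_e(B_e^TL^{-1}B_e)^{-1}B_e^T,$$
taking $\Psi_e=0$ if $Y_e=0$. The matrix $L^{-1/2}\Psi_e(L)L^{-1/2}$ is an orthogonal projection of rank $\dim Y_e$. Thus $0\preceq\Psi_e(L)\preceq L$ and $\operatorname{tr}(L^{-1}\Psi_e(L))=\dim Y_e$.

Write $\Psi=\sum_e w_e\Psi_e$ and $w_+=\sum_e w_e$. For $0<\epsilon\le1$, the continuous map
$$L\longmapsto\frac{\Psi(L)+\epsilon I}{\operatorname{tr}(\Psi(L)+\epsilon I)}$$
sends the nonempty compact convex set $\{L:\operatorname{tr}L=1,\ L\succeq\epsilon I/(w_++\epsilon b)\}$ into itself. By Brouwer's theorem it has a fixed point. There $\Psi(L)+\epsilon I=\theta'L$ for some $\theta'\le w_++b$. Multiplying by $L^{-1}$ and taking traces gives $\theta'\ge\theta$.

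Let $\epsilon\to0$ along a sequence on which $L$, $\theta'$ and all the $\Psi_e(L)$ converge. The limits $L,\theta',\hat L_e$ satisfy
$$\operatorname{tr}L=1,\qquad 0\preceq\hat L_e\preceq L,\qquad \operatorname{range}\hat L_e\subseteq Y_e,\qquad \sum_e w_e\hat L_e=\theta'L .$$
Take $W=\operatorname{range}L$ with inner product $u^TL^+v$, where $L^+$ is the pseudoinverse. The operators $L_e=(\theta/\theta')\hat L_eL^+$ on $W$ have the required properties. □

The algorithm never computes these operators. They are used only in the next proof.

### 3.3 Avoiding One Set and Connecting Another

**Lemma 3.3** *Let $D\subseteq E$ satisfy $\gamma w(D)\le1/8$, and let $p$ be the probability that $S_\gamma(x)$ avoids $D$. Then $p\ge1-\gamma w(D)-1/1024\ge3/4$. Let $S$ be the sample of a random walk with $t\ge3$ points, where $t$ is odd.*

*(i) $S$ avoids $D$ with probability at least $p(p-\mu)^{t-1}$.*

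*(ii) Suppose $\gamma\tau\le1$. Let $K$ be a $\tau$-connected hypergraph on $q$ vertices whose edges correspond to distinct members of $E\setminus D$ and have the same weights. The probability that $S$ avoids $D$ and fails to connect $K$ is at most*
$$q\,(p-\gamma\tau/8+\mu)^{t-1}.$$

**Proof:** The bound on $p$ holds because $\sum_{e\in D}p_e\le\gamma w(D)+m/M$. Let $g(x)$ be the indicator that $S_\gamma(x)$ avoids $D$.

Part (i) is standard [AFWZ95]. Let $\Delta$ be the diagonal matrix of $g$, let $u$ be the constant unit vector, and put $v=\Delta u$. Then $\|v\|^2=p$ and $\langle v,\Gamma v\rangle\ge p^2-\mu p$. The probability in question is $\langle v,(\Delta\Gamma\Delta)^{t-1}v\rangle$. Since $t-1$ is even, Jensen's inequality over the spectrum of $\Delta\Gamma\Delta$ bounds it below by $p(p-\mu)^{t-1}$.

For (ii), give the edges of $K$ the weights $\bar w_e=\min\{w_e,\tau\}$. Then $K$ is still $\tau$-connected, and $\gamma\bar w_e\le p_e$. Apply Lemmas 3.1 and 3.2 repeatedly, each time to the quotient of $Z$ by the subspace found so far. We obtain a chain
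$$0=W_0\subset W_1\subset\dots\subset W_j=Z .$$
Each quotient $W_i/W_{i-1}$ has an inner product and operators $0\preceq L_e\preceq I$ with $\sum_e\bar w_eL_e=(\tau/2)I$. The range of $L_e$ lies in $(Z_e+W_{i-1})/W_{i-1}$.

If the ranges of the sampled operators span every quotient, then by induction on $i$ the span of the sampled $Z_e$ contains $W_i$, and $S$ connects $K$. So we fix one quotient $W$ and bound the probability that $S$ avoids $D$ and fails to span it.

*One point of the walk.* Put $\eta=\gamma\tau/2$ and $a_e=\gamma\bar w_e/p_e\le1$. Let $\Lambda(x)$ be the sum of $a_eL_e$ over the edges of $K$ in $S_\gamma(x)$. Then $\mathbf E\Lambda=\eta I$, and pairwise independence gives
$$\mathbf E\Lambda^2=\eta^2I+\sum_e p_e(1-p_e)a_e^2L_e^2\preceq(\eta^2+\eta)I .$$
Pairwise independence also shows that an edge $e\notin D$ is selected while $D$ is avoided with probability at least $p_e(1-\sum_{f\in D}p_f)\ge3p_e/4$. Hence $\mathbf E[g\Lambda]\succeq(3\eta/4)I$.

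Let $R(x)$ be the orthogonal projection onto the kernel of $\Lambda(x)$. The function $y-y^2/4$ vanishes at 0 and never exceeds 1, so $I-R\succeq\Lambda-\Lambda^2/4$. Therefore
$$\mathbf E[gR]\preceq\Bigl(p-\frac{3\eta}4+\frac{\eta^2+\eta}4\Bigr)I\preceq\Bigl(p-\frac\eta4\Bigr)I .$$

*The whole walk.* The operators $T(x)=g(x)\,R(x)\otimes R(x)$ are orthogonal projections. Since $R\otimes R\preceq R\otimes I$, we have $\|\mathbf ET\|\le p-\eta/4$. Let $\mathcal T$ be the block diagonal projection with blocks $T(x)$. As $J\otimes I$ is also an orthogonal projection,
$$\|\mathcal T(J\otimes I)\mathcal T\|=\|(J\otimes I)\mathcal T(J\otimes I)\|=\|\mathbf ET\| .$$
It follows that $\|\mathcal T(\Gamma\otimes I)\mathcal T\|\le p-\eta/4+\mu$.

Let $\iota=\sum_i b_i\otimes b_i$ for an orthonormal basis $(b_i)$ of $W$. For any walk,
$$\langle\iota,T(x_t)\cdots T(x_1)\iota\rangle=g(x_1)\cdots g(x_t)\,\|R(x_t)\cdots R(x_1)\|_{\mathrm{Frob}}^2\ge0 .$$
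If $S$ avoids $D$ and fails to span $W$, some unit vector is fixed by every $R(x_i)$, and this quantity is at least 1. Its expectation is
$$\bigl\langle u\otimes\iota,\ (\mathcal T(\Gamma\otimes I)\mathcal T)^{t-1}\,u\otimes\iota\bigr\rangle\le\dim W\cdot(p-\eta/4+\mu)^{t-1}.$$
Apply Markov's inequality and sum over the quotients, whose dimensions total $q-1$. □

### 3.4 Approximate Blocks

Trying every walk gives a deterministic approximation to the block partition.

**Lemma 3.4** *Given $E'\subseteq E$ and a power of two $\sigma$, a deterministic logarithmic-space procedure* `Cluster`$(E',\sigma)$ *computes a partition of $V$ with two properties.*

*(i) It covers every set that is $64\sigma$-connected in $E'$.*

*(ii) Every set $X$ with $w(\delta(X)\cap E')\le\sigma$ is a union of its parts.*

**Proof:** Take $\gamma=1/(64\sigma)$, and let $t\ge3$ be the least odd integer with $n\cdot0.88^{t-1}\le0.9^{t-1}$. Link two vertices if $S\cap E'$ fails to connect them for at most a $0.9^{t-1}$ fraction of the walks. Return the connected components of the links.

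Suppose $X$ is $64\sigma$-connected in $E'$. Apply Lemma 3.3(ii) with $D=\emptyset$ to the hypergraph on $X$ with edges $e\cap X$ for $e\in E'$. Two vertices of $X$ are left unconnected with probability at most $n(7/8+\mu)^{t-1}\le0.9^{t-1}$, so they are linked.

Suppose instead that $D=\delta(X)\cap E'$ weighs at most $\sigma$. By Lemma 3.3(i), $S$ avoids $D$ with probability at least $0.97^t>0.9^{t-1}$. Hence no link leaves $X$.

There are polynomially many walks, and each has an $O(\log N)$-bit description. Undirected connectivity is decidable in deterministic logarithmic space [Rei08], and we use it at two nested levels. □

## 4 The Guarded Contraction Algorithm

The algorithm has a *seed* $x\in\Omega$, used in all rounds, and makes a number of further *choices*. We describe one run. The deterministic algorithm performs the run for every seed and every sequence of choices.

### 4.1 One Contraction Step

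Suppose the current partition has at most $r\ge2$ parts. Let $t=t(r)=O(\log r)$ be the least odd integer with
$$t\ge(h+3)\log r\qquad\text{and}\qquad r^2\Bigl(1-\frac1{128\alpha}\Bigr)^{t-1}\le\frac14 .$$
Figure 2 gives the contraction step. It offers only $r^{O(1)}$ choices, however many edges and weight scales the input has.

```
Procedure Contract(Q, E')

for distinct parts a, b of Q,
    let ω(a,b) be the weight of the edges of E' that meet both

choose one of the following
  (0) do nothing
  (1) choose a positive value ω0 of ω
      merge every two parts with ω(a,b) ≥ ω0
  (2) choose a positive value ω0 of ω
      choose a power of two τ with ω0/α ≤ τ ≤ r²·ω0
      choose a walk with 2t points that starts at the seed x
      let S be the sample of its last t points, at rate 1/(8ατ)
      contract the edges of S ∩ E'

return the resulting partition
```

Figure 2: One Contraction Step

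A *task of size $r$* consists of

- a partition $P$ of $V$ with at most $r$ parts;
- a *level* $\tau$, which is a power of two (possibly less than 1);
- a set $D\subseteq F$ with $w(D)\le\alpha\tau$;
- at most $r$ *targets* $(X,E_X)$, where $E_X\subseteq G$ and $X$ is $\tau$-connected in $E_X$.

A walk with $t$ points *solves* the task if its sample $S$ at rate $1/(8\alpha\tau)$ avoids $D$ and, for every target, contracting $S\cap E_X$ in $P$ gives a partition that covers $X$. A seed *serves* the task if some walk with $2t$ points starts at the seed and has a second half that solves it.

**Lemma 4.1** *A task of size $r$ is served by all but a $2^{-t}$ fraction of the seeds.*

**Proof:** For each target, form a hypergraph whose vertices are the parts of $P$ meeting $X$. An edge $e\in E_X$ becomes the set of parts meeting $e\cap X$. This hypergraph is $\tau$-connected and has at most $r$ vertices, and it suffices for $S$ to connect it.

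Apply Lemma 3.3 with $\gamma=1/(8\alpha\tau)$. Our choice of $\mu$ gives
$$p-\gamma\tau/8+\mu\le(p-\mu)\Bigl(1-\frac1{128\alpha}\Bigr).$$
Summing over the targets, we see that a random walk solves the task with probability at least $(p-\frac14)(p-\mu)^{t-1}\ge2^{-t}$.

The first points of solving walks thus form a set of density $y\ge2^{-t}$. Let $z$ be the density of the seeds from which no walk of exactly $t$ steps ends in this set. Since $\|\Gamma^t-J\|\le\mu^t$, we have $yz\le\mu^t\sqrt{yz}$. Hence $z\le\mu^{2t}/y\le2^{-t}$. □

**Lemma 4.2** *Suppose the seed serves a task. Let $Q$ be any safe coarsening of $P$, and let $E'$ be any edge set with $E'\cap F\subseteq D$. For some choices,* `Contract`$(Q,E')$ *returns a safe coarsening of $Q$ that covers $X$ for every target with $E_X\subseteq E'$.*

**Proof:** If some value of $\omega$ lies in $[\tau/r^2,\alpha\tau]$, then option (2) can use the level $\tau$ and a walk whose second half solves the task. The set $S\cap E'$ avoids $F$, and it contains $S\cap E_X$ whenever $E_X\subseteq E'$.

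Otherwise use option (0) or (1) to merge exactly the pairs with $\omega(a,b)>\alpha\tau$. Since $w(E'\cap F)\le\alpha\tau$, each such pair is joined by an edge of $G$, so the result is safe. Suppose a resulting part $W$ splits a target $X$ with $E_X\subseteq E'$. The edges of $E'$ that meet both $X\cap W$ and $X\setminus W$ weigh at least $\tau$. Hence $\omega(a,b)\ge\tau/r^2$ for some old parts $a$ inside $W$ and $b$ outside it. Then $\omega(a,b)>\alpha\tau$, so $a$ and $b$ were merged, a contradiction. □

In this lemma $Q$ and $E'$ may depend on the seed in any way. Only the task must be fixed in advance.

### 4.2 The Rounds

Suppose we have $r$ parts, and consider the lowest level at which there are still more than about $8h\sqrt r$ blocks. By Corollary 2.4, apart from a set of small weight, the edges of $F$ meet more than $\sqrt r$ of these blocks. On the other hand, some light blocks are made up of at most $\sqrt r$ pieces. Contracting small edges therefore spares $F$ and assembles the cores of these blocks.

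The cores then guard $F$ while we contract the opposite side. That gives guards on both sides, and an edge that touches both certainly lies in $F$. Setting such edges aside lets us contract everywhere.

We measure the size of an edge with `Cluster`, because the current partition may already have merged the blocks we need to tell apart. Define
$$r_1=n,\qquad s_i=\min\{\rho,\lceil\sqrt{r_i}\,\rceil\},\qquad r_{i+1}=8hs_i,\qquad r^*=\max\{(16h)^4,\log N\}.$$
Let $\ell\ge0$ be least with $r_{\ell+1}\le r^*$. For $i\le\ell$ we have
$$r_{i+1}\le16h\sqrt{r_i}<r_i^{3/4}.\tag{1}$$

The algorithm appears in Figure 3. Each chosen set $U$ or $U'$ is a union of at most $h$ parts of the current partition. To *inspect* $Q$ is to output $\delta(U)$ for every nonempty $U\ne V$ that is a union of at most $2h$ parts.

```
Algorithm Guarded-Contract(H, x)

Q ← the partition into singletons;  inspect Q

for i = 1 to ℓ, with r = r_i and s = s_i
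    if Q has more than r parts, stop
    1. choose U, U'
       E1 ← the edges that do not meet both U and U'
    2. C ← Cluster(E1, σ), for the largest power of two σ in
       [1, 48h·w(E)] that gives at most r parts (if none, stop)
    3. Q ← Contract(Q, the edges that meet at most s parts of C)
    4. choose U
       Q ← Contract(Q, the edges that miss U);  inspect Q
    5. choose U, U'
       Q ← Contract(Q, the edges that do not meet both U and U')
       inspect Q

if Q has at most r* parts
    output δ(U) for every nonempty union U ≠ V of its parts
```

Figure 3: One Run of the Guarded Contraction Algorithm

### 4.3 Correctness

We define levels that depend only on $H$ and the cut $(A,B)$. Let $\tau_1$ be the least power of two greater than $w(E)$. Given $\tau_i>1$ with $i\le\ell$, define $\tau_i'$ as follows.

- If $|P(\tau_i)|\le r_{i+1}$, let $\tau_i'=\tau_i$.
- Otherwise let $\tau'_i$ be the least power of two in $[1,\tau_i]$ with $|P(\tau'_i)|>r_{i+1}$.

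Put $\tau_{i+1}=\tau_i'/(2\beta)$. The sequence ends if it reaches a level of at most 1. Since $\beta\tau_{i+1}=\tau_i'/2$, the definition gives
$$|P(\beta\tau_i)|\le r_i\qquad\text{whenever }\tau_i>1.\tag{2}$$

**Lemma 4.3** *Let $i\le\ell$ and $\tau_i>1$, and suppose each side has at least $2h$ $\tau_i$-blocks. There is a family of at most $3r_i^h$ tasks of size $r_i$, depending only on $H$, the cut and $i$, with the following property. Suppose the seed serves them all, and round $i$ begins with a safe partition that covers all $\tau_i$-blocks. Then for some choices, the round either outputs $F$ or ends with a safe partition that covers all $\tau_{i+1}$-blocks.*

**Proof:** Write $r,s,\tau,\tau'$ for $r_i,s_i,\tau_i,\tau'_i$. Every task below uses the partition $P(\tau)$. By (2), this partition has at most $r$ parts, as does every coarsening of it. This also bounds the number of targets in each task.

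*Step 1.* Fix $h$ light $\tau$-blocks in each side. Let $U\subseteq A$ and $U'\subseteq B$ be the unions of the parts containing them. Let $D_1$ consist of the edges of $F$ that miss all the fixed blocks in $A$ or miss all those in $B$. Then $G\subseteq E_1$ and $E_1\cap F\subseteq D_1$. By Lemma 2.3, $w(D_1)\le8h\tau$.

*Step 2.* Let $\sigma_0$ be the power of two in $[12h\tau,24h\tau)$. It lies in the permitted range, since $\tau\le2w(E)$. As $64\sigma_0\le\beta\tau$, the partition `Cluster`$(E_1,\sigma_0)$ covers all $\beta\tau$-blocks, and by (2) it has at most $r$ parts. So the step succeeds with some $\sigma\ge\sigma_0$.

A light $\tau'$-block $X$ satisfies
$$w(\delta(X)\cap E_1)\le4\tau'+8h\tau\le\sigma .$$
By Lemma 3.4, it is a union of parts of $C$.

If $|P(\tau)|\le r_{i+1}$, do nothing in Steps 3 and 4, and use the same $U,U'$ in Step 5. Take the task with level $\tau_{i+1}$, set $D_1$, and a target $(X,G)$ for each $\tau_{i+1}$-block $X$. This is a valid task because $8h\tau=16h\beta\tau_{i+1}\le\alpha\tau_{i+1}$. Lemma 4.2 completes the proof in this case.

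Otherwise there are more than $8hs$ $\tau'$-blocks. Name the sides so that $A$ contains at least half of them. Then $A$ has more than $2hs$ light $\tau'$-blocks. Fix a family $\mathcal X$ of $2hs$ of them.

*Step 3.* Let $D_3$ consist of the edges of $F$ that meet at most $s$ members of $\mathcal X$. By Corollary 2.4, $w(D_3)\le8h\tau'$. Take the task with level $\tau'$, set $D_3$, and a target $(\text{core of }X,\,E[X])$ for each $X\in\mathcal X$.

Let $E'$ be the set of edges meeting at most $s$ parts of $C$. The members of $\mathcal X$ are disjoint unions of such parts, so $E'\cap F\subseteq D_3$.

At least $h$ members $X$ have $E[X]\subseteq E'$. If $s=\rho$, this holds because $E'=E$. If not, then $s^2\ge r$, so fewer than $s$ members contain more than $s$ parts of $C$, and $2hs-s\ge h$. By Lemma 4.2, the step can safely cover the cores $Y_1,\dots,Y_h$ of $h$ members of $\mathcal X$.

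*Step 4.* Let $U\subseteq A$ be the union of the parts containing these cores. Let $D_4$ consist of the edges of $F$ that miss all the $Y_j$. By Lemma 2.3, $w(D_4)\le6h\tau'$. Take the task with level $\tau'$, set $D_4$, and a target $(X,E[B])$ for each $\tau'$-block $X\subseteq B$.

All edges of $E[B]$ miss $U$, and every edge of $F$ that misses $U$ is in $D_4$. So the step can safely cover all $\tau'$-blocks in $B$. If there are fewer than $2h$ of them, the inspection outputs $F$ by Lemma 2.5. Otherwise fix $h$ light ones.

*Step 5.* Let $U\subseteq A$ be the union of the current parts containing the $Y_j$, and $U'\subseteq B$ the union of those containing the blocks just fixed. Let $D_5$ consist of $D_4$ and the edges of $F$ that miss all these blocks. Then
$$w(D_5)\le10h\tau'=20h\beta\tau_{i+1}\le\alpha\tau_{i+1}.$$
Take the task with level $\tau_{i+1}$, set $D_5$, and a target $(X,G)$ for each $\tau_{i+1}$-block $X$. The edges that do not meet both $U$ and $U'$ include all of $G$, and those in $F$ belong to $D_5$. Lemma 4.2 gives the required partition.

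It remains to count the tasks. Everything we called fixed can be chosen from $H$, the cut and $i$ alone. The tasks depend on the run only through the selection of $h$ members of $\mathcal X$ in Step 3. Including the tasks of Steps 4 and 5 for every possible selection gives at most $1+2r^h$ tasks. □

**Theorem 4.4** *Every cut-set of weight at most $\lambda_k$ is output by some run of* `Guarded-Contract`.

**Proof:** Fix the cut, and collect the tasks of Lemma 4.3 for all rounds to which it applies. By Lemma 4.1, the fraction of seeds that fail to serve one of them is at most
$$\sum_{i\le\ell}3r_i^h\,2^{-t(r_i)}\le\sum_{i\le\ell}3r_i^{-3}<1,$$
because the $r_i$ are distinct integers greater than 16. Take a seed that serves them all.

The initial partition is safe and covers the $\tau_1$-blocks, which are singletons. Suppose we have reached and inspected a safe partition covering all $\tau_i$-blocks. If $\tau_i\le1$, or some side has fewer than $2h$ such blocks, then $F$ has been output by Lemma 2.5. Otherwise the partition has at most $r_i$ parts by (2). If $i\le\ell$, Lemma 4.3 either outputs $F$ or continues the induction. If $i=\ell+1$, then $A$ is a union of parts of a partition with at most $r^*$ parts, and the last line outputs $F$. □

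## 5 Space and Parallel Time

We use three standard facts.

1. Sums, products of two numbers, and comparisons of binary numbers can be computed in logarithmic space.
2. A composition of $j$ logarithmic-space functions from a fixed finite set, with intermediate results of length $N^{O(1)}$, can be computed in $O(j\log N)$ space by recomputing bits on demand.
3. A logarithmic-space function can be computed in $O(\log N)$ time on an EREW PRAM with polynomially many processors (see [KR90]).

Let $\mathcal B=(\ell+1)\log N$. Since $r_2\le8h\rho$, inequality (1) gives
$$\mathcal B=O(\log N\,(1+\log\log\rho)).$$
If $\rho\le(\log N)^{O(1)}$, then $\ell=O(1)$ and $\mathcal B=O(\log N)$, because $r^*\ge\log N$.

**Theorem 5.1** *For fixed $k$, a list of $N^{O(1)}$ cut-sets that includes all those of weight at most $\lambda_k$ can be computed deterministically in $O(\mathcal B)$ space. It can also be computed deterministically in $O(\mathcal B)$ time on an EREW PRAM with $N^{O(1)}$ processors.*

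**Proof:** The choices in round $i$ take $O(\log r_i)$ bits to describe, and by (1), $\sum_{i\le\ell}\log r_i\le4\log n$. The seed takes $O(\log N)$ bits. So a run has an $O(\log N)$-bit description. Each run has polynomially many outputs, since $2^{r^*}=O(N)$.

Represent a partition by a label for each vertex. Given $H$, the description of the run and the current partition, each step of Figure 3 is a logarithmic-space function. For `Contract` this follows from the first fact and [Rei08]. For Step 2 it follows from Lemma 3.4, as there are $O(N)$ values of $\sigma$ to try.

A run composes $O(\ell+1)$ such functions. Performing the runs one after another gives the space bound, and performing them simultaneously gives the parallel bound. Correctness is Theorem 4.4. □

**Remark:** These are two implementations of one algorithm. We do not claim that the small-space version runs in polynomial time when $\ell$ is unbounded. □

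## 6 Multiway and Approximately Minimum Cuts

**Theorem 6.1** *For fixed $k$, the value $\lambda_k$, a minimum $k$-cut, all minimum $k$-cut-sets, and all cut-sets of weight at most $\lambda_k$ can be computed deterministically in $O(\log N\,(1+\log\log\rho))$ space, or in that much time on an EREW PRAM with $N^{O(1)}$ processors. In particular, weighted hypergraph $k$-cut is in $\mathcal{NC}$. If $\rho\le(\log N)^{O(1)}$, both bounds are $O(\log N)$.*

**Proof:** The edge set of a minimum $k$-cut $(V_1,\dots,V_k)$ is the union of the sets $\delta(V_j)$, each of which weighs at most $\lambda_k$. Form all unions of at most $k$ members of the list from Theorem 5.1, and keep those whose deletion leaves at least $k$ components.

Every set kept contains a $k$-cut-set, and every minimum $k$-cut-set is kept. Since weights are positive, the lightest sets kept are exactly the minimum $k$-cut-sets. Grouping the components left by one of them into $k$ parts gives a minimum $k$-cut. Knowing $\lambda_k$, we also discard the heavier members of the original list. All of this takes logarithmic space given the list. □

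A *min-max $k$-partition* is a $k$-cut that minimizes $\max_j w(\delta(V_j))$. Its relation to $\lambda_k$, also exploited in [BCW22], gives the following.

**Corollary 6.2** *For fixed $k$, a min-max $k$-partition can be found within the bounds of Theorem 6.1.*

**Proof:** A minimum $k$-cut has objective value at most $\lambda_k$. If it is not optimal, then every part $V_j$ of an optimal partition has $w(\delta(V_j))<\lambda_k$. The set $\delta(V_j)$ is then on our list, its deletion leaves fewer than $k$ components, and $V_j$ is a union of some of them. This gives polynomially many candidate parts. We try all $k$-tuples of candidates that partition $V$, together with one minimum $k$-cut. □

**Corollary 6.3** *For fixed rank and fixed $c\ge1$, all cut-sets of weight at most $c\lambda_2$ can be listed in deterministic logarithmic space. This applies in particular to weighted graphs.*

**Proof:** An edge of a $k$-cut lies in at most $\rho$ of the sets $\delta(V_j)$, so $\lambda_k\ge k\lambda_2/\rho$. Apply Theorem 6.1 with $k=\lceil c\rho\rceil$, or try all cuts if $n<k$. □

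## 7 The Doubly Logarithmic Factor

Each round of our algorithm takes a square root of the number of vertices. Conversely, squaring the number of vertices lets a minimum cut carry out one more level of a nested computation.

Let $z^0\in\{0,1\}^b$, and let $f_1,\dots,f_j$ be maps from $\{0,1\}^b$ to itself. Each output bit of each map is given by a decision tree. Put $z^i=f_i(z^{i-1})$, and let $N$ be the total length of this description.

**Theorem 7.1** *If $2^j\log(2b+2)=O(\log N)$, one can construct in logarithmic space a weighted hypergraph with a unique minimum cut, and two vertices that this cut separates exactly when the first bit of $z^j$ is 1.*

**Proof:** We list the edges in order and give them weights $2^{m-1},\dots,2,1$. Scan the list, contracting each edge unless it meets all current parts. The contracted edges form the lexicographically first, and hence the unique heaviest, edge set that fails to connect the vertices. If they leave exactly two parts, these parts form the unique minimum cut.

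Let $I_j=\{0,1\}$. For $i=j,\dots,0$, let $I_{i-1}$ consist of $I_i$ and new elements $(a,c_0,c_1)_i$ for all $1\le a\le b$ and $c_0,c_1\in I_i$. The vertex set is $I_{-1}$. Since $|I_{i-1}|\le(b+1)|I_i|^2$, it has at most $(2b+2)^{2^{j+1}}=N^{O(1)}$ elements.

Define $\pi_i:I_{i-1}\to I_i$ to fix $I_i$ and to send $(a,c_0,c_1)_i$ to $c_y$, where $y=z^i_a$. We list the edges in stages $0,\dots,j$, so that after stage $i$ the parts are the fibers of $\pi_i\circ\dots\circ\pi_0$. Stage 0 consists of the edges $\{v,\pi_0(v)\}$ for $v\notin I_0$, which are known from $z^0$.

Stage $i\ge1$ has one edge for each $v=(a,c_0,c_1)_i$ and each leaf of the tree for bit $a$ of $f_i$. Let the leaf have label $y$, and put $c=c_y$. The edge contains $v$ and $c$. In addition, for each test "bit $a'$ equals $y'$" on the path to the leaf and each $u\in I_{i-1}$, it contains
$$(a',c,u)_{i-1}\ \text{ if }y'=0,\qquad (a',u,c)_{i-1}\ \text{ if }y'=1 .$$

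If $z^{i-1}$ fails one of these tests, the edge meets the part of every $u\in I_{i-1}$, and is skipped. If $z^{i-1}$ passes them all, the edge meets only the parts of $v$ and $c=\pi_i(v)$. These lie in one fiber of $\pi_i\circ\dots\circ\pi_0$, and there are at least two fibers, so the edge is contracted. Each tree has exactly one such leaf, so the stage has the desired effect.

Two parts remain at the end. The vertex $(1,0,1)_j$ is separated from the vertex $0$ exactly when $z^j_1=1$. The list of edges uses only $z^0$ and the trees. Numbering each $I_i$ by an initial segment of the integers lets us write it in logarithmic space. □

**Remark:** The theorem allows $b=2^{\lfloor\sqrt{\log N}\rfloor}$ and $j=\lfloor\frac12\log\log N\rfloor$. Evaluating the maps recursively then takes $\Theta(\log N\log\log N)$ space in the worst case, matching our bound. Tree evaluation of height $j$ is a special case, for which Cook and Mertz [CM24] found an algebraic alternative to recursion. We do not know a logarithmic-space algorithm for the general case. The theorem is a reduction, and proves no lower bound. □

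## 8 Conclusions

For fixed $k$, minimum $k$-cuts in weighted hypergraphs can be found by contraction without randomness, in nearly logarithmic space or parallel time. The main question left open is whether $O(\log N)$ space suffices for every rank. By Theorem 7.1, a positive answer would also handle nested decision trees. A weaker goal is to achieve our space bound together with polynomial time.

We have made no attempt to keep the number of processors small. It would be interesting to find a deterministic parallel algorithm whose work approaches that of [FPZ19].

Finally, Lemma 2.3 uses the fact that an edge is paid for only once. We do not know whether guards can be found when an edge is charged for each part that it meets.

## References

[AFWZ95] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 5, 1995.

[Bar98] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134, 1998.

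[BCW22] C. Beideman, K. Chandrasekaran, and W. Wang. Counting and enumerating optimum cut sets for hypergraph $k$-partitioning problems for fixed $k$. In *ICALP*, 2022.

[BK96] A. A. Benczúr and D. R. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In *STOC*, 1996.

[CC21] K. Chandrasekaran and C. Chekuri. Min-max partitioning of hypergraphs and symmetric submodular functions. In *SODA*, 2021.

[CC22] K. Chandrasekaran and C. Chekuri. Hypergraph $k$-cut for fixed $k$ in deterministic polynomial time. *Mathematics of Operations Research*, 47, 2022.

[CCZ26] K. Chandrasekaran, C. Chekuri, and W. Zhu. A polymatroidal perspective on random contraction. arXiv:2609.04521, 2026.

[CDR86] S. Cook, C. Dwork, and R. Reischuk. Upper and lower time bounds for parallel random access machines without simultaneous writes. *SIAM Journal on Computing*, 15, 1986.

[CM24] J. Cook and I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. In *STOC*, 2024.

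[CX18] C. Chekuri and C. Xu. Minimum cuts and sparsification in hypergraphs. *SIAM Journal on Computing*, 47, 2018.

[CXY21] K. Chandrasekaran, C. Xu, and X. Yu. Hypergraph $k$-cut in randomized polynomial time. *Mathematical Programming*, 186, 2021.

[CXZ26] Y. Cong, C. Xu, and Y. Zhao. Derandomizing Karger's contraction algorithm for matroids. arXiv:2608.16298, 2026.

[CZ25] Y. Chen and Z. Zhang. Explicit folded Reed–Solomon and multiplicity codes achieve relaxed generalized Singleton bounds. In *STOC*, 2025.

[DMVZ20] D. Doron, J. Murtagh, S. Vadhan, and D. Zuckerman. Spectral sparsification via bounded-independence sampling. In *ICALP*, 2020.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

[FPZ19] K. Fox, D. Panigrahi, and F. Zhang. Minimum cut and minimum $k$-cut in hypergraphs via branching contractions. In *SODA*, 2019.

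[GG81] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 22, 1981.

[GKP17] M. Ghaffari, D. R. Karger, and D. Panigrahi. Random contractions and sampling for hypergraph and hedge connectivity. In *SODA*, 2017.

[GLSS18] A. Garg, Y. T. Lee, Z. Song, and N. Srivastava. A matrix expander Chernoff bound. In *STOC*, 2018.

[GSS82] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21, 1982.

[HLW06] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.

[KK15] D. Kogan and R. Krauthgamer. Sketching cuts in graphs and hypergraphs. In *ITCS*, 2015.

[KM97] D. R. Karger and R. Motwani. An $\mathcal{NC}$ algorithm for minimum cuts. *SIAM Journal on Computing*, 26, 1997.

[KR90] R. M. Karp and V. Ramachandran. Parallel algorithms for shared-memory machines. In *Handbook of Theoretical Computer Science*, volume A. MIT Press, 1990.

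[KS96] D. R. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43, 1996.

[KUW86] R. M. Karp, E. Upfal, and A. Wigderson. Constructing a perfect matching is in random $\mathcal{NC}$. *Combinatorica*, 6, 1986.

[KW96] R. Klimmek and F. Wagner. A simple hypergraph min cut algorithm. Technical Report B 96-02, Freie Universität Berlin, 1996.

[Law73] E. L. Lawler. Cutsets and partitions of hypergraphs. *Networks*, 3, 1973.

[PVZ26] A. Putterman, S. Vadhan, and V. Zaripov. Bounded-independence sampling of edges for combinatorial graph properties. Preprint, 2026.

[Que98] M. Queyranne. Minimizing symmetric submodular functions. *Mathematical Programming*, 82, 1998.

[Rei08] O. Reingold. Undirected connectivity in log-space. *Journal of the ACM*, 55, 2008.

[SZ99] M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 58, 1999.
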